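# Sound Compilation of Bayesian Network Classifiers in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that every Bayesian network classifier of bounded treewidth, hidden variables included, can be compiled in deterministic polynomial time into a tractable decision diagram that never contradicts it. The diagram may abstain, but with probability at most $\varepsilon$, and only on instances whose posterior is within $\varepsilon$ of the threshold. No margin is assumed. The diagram yields explanations that provably suffice for the decisions of the original classifier. The degree of the polynomial is exponential in the treewidth, and we prove that this is unavoidable: some networks of treewidth $w$ and size $2^{O(w)}$ classify with 99% accuracy, while every d-DNNF circuit with 51% accuracy has size $2^{\Omega(2^w)}$. We also show that quasi-polynomial size is sufficient and necessary if the diagram must be ordered.

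## 1 Introduction

An explanation of a decision is most useful when it comes with a guarantee. Shih, Choi and Darwiche [2018] obtained such guarantees for Bayesian network classifiers by compiling them into Ordered Decision Diagrams (ODDs) and computing explanations on the result. The expensive step is compilation. Their bound for latent-tree classifiers is $O(b^{3n/4})$, for $n$ variables with $b$ values, and later compilers are also exponential in the worst case [Shih et al., 2019; Zhang and Darwiche, 2026]. Even naive Bayes classifiers can require circuits of superpolynomial size [de Colnet, 2020].

Probabilistic inference, by contrast, is easy on any network of bounded treewidth. We ask whether bounded treewidth also makes it easy to obtain a tractable symbolic description that can be trusted. An approximate classifier is not enough, since one wrong decision can invalidate an explanation. We therefore allow the compiled classifier to abstain, but never to err.

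Our main result is that such a compilation takes polynomial time, for every choice of parameters and threshold, with an arbitrarily small probability of abstention. The idea is to compile twice. The first diagram estimates the difference of probabilities that determines the decision. The second computes an upper bound on the squared error of the first. This bound is valid on every instance and nearly exact on most, so the combined diagram can certify its own decisions.

Our second result is that the cost must be doubly exponential in the treewidth. This holds even if we ask only for a tractable circuit that predicts the class slightly better than a coin. Hidden variables are responsible, as networks without them have approximations of size $n^{O(w)}$ [Chubarian and Turán, 2020].

Section 2 presents the compiler, and Section 3 applies it to explanations. Section 4 gives the lower bounds. Section 5 discusses related work, and Section 6 concludes. The proofs are in the appendix.

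## 2 Compiling Classifiers Soundly

### 2.1 Latent-Tree Classifiers

A Bayesian network classifier has a binary class $C$, features $X_1,\ldots,X_n$ and a threshold $T$. Its other variables are *hidden*. Its decision function is $f(\mathbf x)=1$ if $\Pr(c\mid\mathbf x)\ge T$, and $f(\mathbf x)=0$ otherwise. We assume that every instance has positive probability, so that all decisions are defined. Numbers are rational, and $L$ is the length of the classifier in bits.

In a *latent-tree classifier*, the network is a tree with $C$ at the root and the features at the leaves. We let $k\ge2$ bound the number of values of a hidden variable. Features may have any number of values.

Latent trees capture all networks of bounded treewidth. Given a jointree, regard each cluster as one hidden variable. Root the tree at a cluster containing $C$, attach $C$ above it, and attach each feature below a cluster containing it. Jointree inference supplies the tables. For width $w$ and variables with $b$ values, we get $k=b^{w+1}$.

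We use the following normal form. A *vtree* is a full binary tree with one leaf per feature, so it has $N=2n-1$ nodes. Each node $v$ carries a hidden variable $Z_v$ with $k$ values. The class is the parent of $Z_{\rm root}$, and each feature is a child of the variable at its leaf. Any latent tree takes this form in polynomial time, by copying hidden variables and contracting chains. From now on, $L$ refers to this form.

The *message* $\lambda_v(\mathbf x)\in\mathbb Q^k$ lists the probability of the feature values below $v$, given each value of $Z_v$. If $v$ has children $l$ and $r$, then $\lambda_v=B_v(\lambda_l\otimes\lambda_r)$ for a nonnegative matrix $B_v$. The *score*

$$F(\mathbf x)=\Pr(c,\mathbf x)-T\Pr(\mathbf x)$$

equals $a^\top\lambda_{\rm root}(\mathbf x)$ for a fixed vector $a$, and $f(\mathbf x)=1$ iff $F(\mathbf x)\ge0$.

### 2.2 Tree Decision Diagrams

Our target is the Tree Decision Diagram (TDD) of Capelli et al. [2026], with multi-valued features and three outputs.

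**Definition 1 (TDD).** A TDD has a finite set of *states* at each node of a vtree. At a leaf, the value of the feature determines the state. At an internal node, a table determines the state from the states of the two children. Each root state is labeled $1$, $0$ or $?$, and $D(\mathbf x)$ denotes the label that diagram $D$ reaches on $\mathbf x$. The *width* is the largest number of states at a node.

The instances with a given label form a d-DNNF, that is, a circuit over literals whose conjunctions have inputs on disjoint variables and whose disjunctions have mutually exclusive inputs. Like ODDs, TDDs support counting, conditioning, complementation and conjunction in polynomial time.

**Definition 2 (Soundness).** A diagram $D$ is *sound* for $f$ iff $D(\mathbf x)\in\{f(\mathbf x),\,?\}$ for every instance $\mathbf x$.

### 2.3 Compiling Decision Functions

Throughout, $1/\varepsilon\ge2$ is an integer.

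**Theorem 1.** *Given a latent-tree classifier, one can construct in deterministic time $(L/\varepsilon)^{O(k^2)}$ a TDD $D$ such that*

- *(a) $D$ is sound for the decision function;*
- *(b) $\Pr(D(\mathbf X)=\;?)\le\varepsilon$;*
- *(c) $D(\mathbf x)=\;?$ only if $|\Pr(c\mid\mathbf x)-T|\le\varepsilon$.*

For example, no posterior of the admissions classifier of Shih et al. [2018] is within $0.05$ of its threshold. With $\varepsilon=0.05$, the diagram is therefore the exact decision function.

Properties (a) and (c) alone follow from the familiar device of rounding each entry of each message. The difficulty is (b). The score is a difference of probabilities, and these may almost cancel on every instance. Section 4.2 gives classifiers whose posteriors all lie within $2^{-n}$ of the threshold. We need a rounding that preserves such differences up to a small *relative* error.

**Lemma 1.** *Let $V\subset\mathbb Q^d$ be finite, let $H$ be a finite nonempty set of rational linear functionals, and let $K,\Lambda$ be positive integers. Suppose that every nonzero $|h(u)|$, for $h\in H$ and $u\in V$, lies in $[2^{-\Lambda},2^\Lambda]$. One can compute in polynomial time a map $\rho:V\to\mathbb Q^d$ with at most $(75|H|\Lambda K)^d$ values such that, for all $u\in V$,*

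- *(a) $|h(\rho(u))-h(u)|\le\frac{2d}{K}|h(u)|$ for all $h\in H$;*
- *(b) $\rho(u)-u$ is a nonnegative combination of members of $V$.*

We will apply this rounding to two kinds of messages. A *system* of dimension $d$ assigns a vector in $\mathbb Z^d$ to each value of each feature, and a bilinear map $\Phi_v:\mathbb R^d\times\mathbb R^d\to\mathbb R^d$ with integer coefficients to each internal node. An instance then determines vectors $u_v=\Phi_v(u_l,u_r)$ from the leaves upward.

The output of a system is read with the help of a TDD $G$, called the *guide*. Each root state $s$ of $G$ comes with an integer linear functional $\ell_s$. If $s_v(\mathbf x)$ denotes the state of $G$ at $v$, the output is

$$A(\mathbf x)=\ell_{s_{\rm root}(\mathbf x)}\big(u_{\rm root}(\mathbf x)\big).$$

Algorithm 1 rounds the vectors node by node. Once the guide state at $v$ and the features outside $v$ are fixed, the output is a linear functional of the vector at $v$. We call this functional a *context*.

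> **Algorithm 1** `round-system`
>
> **input:** a system, a guide $G$, functionals $\ell_s$, and $\varepsilon$
>
> **output:** a TDD whose states are pairs (guide state, rounded vector)
>
> For each node $v$ in postorder, and each state $s$ of $G$ at $v$:
> 1. Let $V$ be the set of vectors that arise at $v$ with guide state $s$, from feature values or from the states already built at the children.
> 2. Compute a small set $H$ of representative contexts.
> 3. Obtain $\rho$ from Lemma 1, with $K=20dN$.
> 4. Create the states $(s,\rho(u))$ for $u\in V$, and the table entries leading to them.

Let $\tilde u_v(\mathbf x)$ be the rounded vectors and $\tilde A(\mathbf x)$ the output computed from them. We write $P\succeq Q$ when $P-Q$ is positive semidefinite (PSD).

**Lemma 2.** *Suppose that $G$ has width $W$, and that the integers defining the system and the functionals have at most $\beta$ bits. Algorithm 1 can be implemented in deterministic time $W^{O(1)}(\beta dL/\varepsilon)^{O(d)}$ so that:*

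- *(a) $|\tilde A-A|\le|A|/5$ with probability at least $1-\varepsilon$. The values of $\tilde A$ can be written over a common denominator using $\mathrm{poly}(\beta,d,n)$ bits.*
- *(b) If the vectors are matrices, those at the leaves are PSD, and each $\Phi_v$ maps pairs of PSD matrices to PSD matrices, then $\tilde u_v(\mathbf x)\succeq u_v(\mathbf x)$ for all $v$ and all $\mathbf x$.*

Applied to the messages, Lemma 2 gives a diagram $G$ whose root state determines an estimate $\hat F$ of the score. This estimate is usually good, but $G$ does not know when.

The key observation is that $(F-\hat F)^2$ is itself the output of a system with guide $G$. Its vectors are the PSD matrices $\mu_v\mu_v^\top$, where $\mu_v=(\lambda_v,1)$. By part (b), rounding this system never underestimates the error. By part (a), it rarely overestimates the error by much.

> **Algorithm 2** `compile-sound`
>
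> **input:** a latent-tree classifier and $\varepsilon$
>
> **output:** a sound TDD
>
> 1. Round the messages $\lambda_v$ by Algorithm 1, obtaining $G$ and $\hat F$.
> 2. Round the matrices $\mu_v\mu_v^\top$ with guide $G$, obtaining $D_1$ and a bound $\hat E\ge(F-\hat F)^2$.
> 3. Label a root state of $D_1$ with $?$ if $4\hat E>\hat F^2$. Otherwise label it $1$ if $\hat F\ge0$, and $0$ if $\hat F<0$.
> 4. Round the messages entry by entry, obtaining a sound diagram $D_2$ with property (c).
> 5. Return the product of $D_1$ and $D_2$, which answers whenever one of them does.

A TDD can be evaluated depth-first, visiting the larger child first, while storing at most $\log_2n+1$ states. Taking the stored states as the nodes of an ODD gives the following.

**Corollary 1.** *Theorem 1 holds for ODDs with time $(L/\varepsilon)^{O(k^2\log n)}$. If the hidden variables form a chain, only $O(1)$ states are stored, and the time is $(L/\varepsilon)^{O(k^2)}$.*

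Steps 1–3 do not use the nonnegativity of the $B_v$, and they work for any latent-tree distribution on the vtree, including the uniform one. Properties (a) and (b) therefore also hold for the sign of any rational tree tensor network or weighted automaton of dimension $k$.

## 3 Explanations from Sound Diagrams

We recall the two kinds of explanation of Shih et al. [2018]. A partial instance $\mathbf z\subseteq\mathbf x$ is *sufficient* if all its completions receive the decision $f(\mathbf x)$. A *PI-explanation* is a minimal sufficient partial instance.

MC-explanations concern binary features. Write $\mathbf x^\star\subseteq^i\mathbf x$ when every feature with value $i$ in $\mathbf x^\star$ has value $i$ in $\mathbf x$. An *MC-explanation* of $f(\mathbf x)=i$ is an instance $\mathbf x^\star\subseteq^i\mathbf x$ with decision $i$ and the fewest features of value $i$.

Call an instance *borderline* if its posterior is within $\varepsilon$ of $T$.

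**Theorem 2.** *Fix $k$, and let $D$ be the diagram of Theorem 1. Given $\mathbf x$, one can compute in time polynomial in $L$ and $1/\varepsilon$:*

1. *if $D(\mathbf x)\ne\;?$, a sufficient $\mathbf z\subseteq\mathbf x$ such that each proper subset of $\mathbf z$ has a completion that is borderline or receives the opposite decision;*
2. *if $D(\mathbf x)=i\ne\;?$, an instance $\mathbf x^\star\subseteq^i\mathbf x$ with decision $i$, such that any other such instance with fewer features of value $i$ is borderline;*
3. *an exact PI-explanation and an exact MC-explanation, unless $T$ lies in a set of measure at most $4(n+1)\varepsilon$ determined by the network, $\mathbf x$ and $\varepsilon$. The algorithm detects this case.*

By Theorem 1(b), the first two parts apply with probability at least $1-\varepsilon$, whatever the threshold. The diagram also certifies probabilistic explanations. For every partial instance $\mathbf z$,

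$$\Pr(D=1\mid\mathbf z)\le\Pr(f=1\mid\mathbf z)\le\Pr(D=1\mid\mathbf z)+\varepsilon/\Pr(\mathbf z),$$

and both bounds can be computed by dynamic programming over states and hidden values.

Some exception for the threshold is needed, whichever target language is used.

**Theorem 3.** *Computing a PI-explanation is NP-hard for latent-tree classifiers with binary features and a single hidden variable with three values.*

## 4 More on the Cost of Compilation

### 4.1 The Dependence on Treewidth

Inference in a latent tree is polynomial in $k$, while our compiler is exponential in $k$. One might hope to remove this gap by giving up fidelity and asking only for a good predictor. The *accuracy* of a function $g$ is the probability, under the network, that $g(\mathbf X)$ is the true class.

**Theorem 4.** *For every $\delta\in(0,1/2)$ there is $c_\delta>0$ such that the following holds for all large $k$. Some latent-tree classifier, with $O_\delta(k^2)$ binary features and length polynomial in $k$, has accuracy at least $1-\delta$, while every d-DNNF with accuracy at least $1/2+\delta$ has size at least $2^{c_\delta k}$.*

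The theorem covers ODDs under any order, and SDDs and TDDs under any vtree. It shows that the exponent in Theorem 1 cannot be $o(k/\log k)$. It is also nearly tight, since entrywise rounding gives these classifiers almost optimal predictors of size $2^{O(k\log k)}$.

Now take $k=2^w$ and write each hidden variable of the construction as $w$ bits. The resulting network is binary, with treewidth at most $w$ and size $2^{O(w)}$. It classifies almost perfectly, yet a d-DNNF needs size $2^{\Omega(2^w)}$ to gain any fixed advantage over guessing. For binary networks of treewidth $w$, the best exponent in a bound of the form of Theorem 1 is therefore $2^{\Theta(w)}$.

### 4.2 Ordered Diagrams

The factor $\log n$ in Corollary 1 is necessary as well, even if the ODD is allowed to err.

**Theorem 5.** *For infinitely many $n$, some latent-tree classifier with $k=64$, length polynomial in $n$, and $n$ features with $n$ values each has the following property. Every ODD that errs or abstains with probability at most $1/(6n)$ has size $n^{\Omega(\log n)}$.*

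All posteriors of these classifiers lie within $2^{-n}$ of the threshold, so property (c) says nothing about them. Theorem 1 still gives them sound TDDs of polynomial size with the stated probability of abstention.

## 5 Related Work

Exact compilation began with naive Bayes classifiers [Chan and Darwiche, 2003]. It was extended to latent trees [Shih et al., 2018], general networks [Shih et al., 2019] and multiple classes [Zhang and Darwiche, 2026]. For naive Bayes, PI-explanations can also be found in polynomial time without compiling [Marques-Silva et al., 2020].

The closest result is that of Chubarian and Turán [2020]; see also Chubarian et al. [2025]. For binary networks of treewidth $w$ with no hidden variables and nonzero $q$-bit parameters, they construct approximating OBDDs in time $\mathrm{poly}(n^w,q,1/\varepsilon)$. On those networks their exponent is better than ours, and their error is relative rather than additive. With hidden variables, Theorem 4 rules out their exponent, and the proof of Theorem 3 rules out relative error unless P = NP. De Colnet and Mengel [2020] proved lower bounds for approximation by d-DNNFs. They asked for positive results on further graphical models, and for notions of approximation useful for entailment. Theorems 1 and 2 address both questions.

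Meka and Zuckerman [2013] sandwiched monotone branching programs between programs of small width, and Gopalan et al. [2011] used this idea for counting. These arguments, like that of Chubarian and Turán, rely on totally ordered states, such as partial sums of log-odds. Messages have no such order in general. We use the PSD order on the error instead, at the price of a dependence on $L$.

Several ingredients are borrowed. Entrywise rounding appears in approximation schemes for MAP [de Campos, 2011], and the use of a margin to obtain finitely many states goes back to Rabin [1963]. Representing the unread input by a sample is standard in one-way communication [Kremer et al., 1999]. Lemma 1 uses barycentric spanners [Awerbuch and Kleinberg, 2004]. Bounding errors by PSD matrices recalls ellipsoidal state estimation [Schweppe, 1968]. Theorem 3 is in the style of known reductions for MAP [de Campos, 2011].

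The classifiers of Theorem 4 are related to distributed correlation testing [Hadar et al., 2019]. The proof extends the rectangle decomposition of Bova et al. [2016], and its convexity step resembles the Gap-Hamming argument of Chakrabarti and Regev [2012].

## 6 Conclusion

Bounded treewidth suffices for compiling a Bayesian network classifier in polynomial time, without a single wrong decision, once rare abstentions are allowed. The abstentions cannot be removed, ordered diagrams cannot replace tree-shaped ones, and the doubly exponential dependence on treewidth is inherent.

These are asymptotic results, and the compiler has not been implemented. It remains open where the best exponent lies between $k/\log k$ and $k^2$, whether the size can be made independent of the precision of the parameters, and whether Theorem 4 holds for nondeterministic DNNFs.

## A Proofs

### Proof of Lemma 1

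The *type* of $u$ is the list of signs of $h(u)-t$, for $h\in H$ and $t\in\{0\}\cup\{\pm2^j:|j|\le\Lambda\}$. Any $M$ affine functions on $\mathbb R^d$ have at most $\sum_{i\le d}2^i\binom Mi\le(2M+1)^d$ sign patterns. Here $M=|H|(4\Lambda+3)$, so there are at most $(15|H|\Lambda)^d$ types. If $u,u'\in V$ have the same type, then $|h(u')|\le2|h(u)|$ for all $h\in H$.

Among the members of $V$ of one type, choose a basis $u_1,\ldots,u_p$ of their span such that each member is $u=\sum_j\alpha_ju_j$ with all $|\alpha_j|\le2$. To find it, start from any basis, and swap $u$ for $u_j$ whenever $|\alpha_j|>2$. Each swap more than doubles the absolute determinant of the basis, taken in $p$ fixed coordinates on which the span projects injectively. These determinants are nonzero rationals of polynomial length, so there are polynomially many swaps.

Define

$$\rho(u)=\sum_j\frac{\lceil K\alpha_j\rceil}{K}\,u_j .$$

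Each type yields at most $(4K+1)^d\le(5K)^d$ values. Moreover, $\rho(u)-u$ is a combination of at most $d$ vectors of the same type as $u$, with coefficients in $[0,1/K)$. This gives (a) and (b). ∎

### Proof of Lemma 2

Let $v_1,\ldots,v_N$ be the nodes in postorder. *Hybrid $j$* evaluates the system with rounding at $v_1,\ldots,v_j$ only. Call its output $A_j$, so that $A_0=A$ and $A_N=\tilde A$. Put $\tau=\varepsilon/N^2$.

**Contexts.** Fix $v=v_j$, and let $\mathbf y$ be the part of $\mathbf x$ outside $v$. No proper ancestor of $v$ is rounded in hybrids $j-1$ and $j$. The vectors entering the path from $v$ to the root from the side depend only on $\mathbf y$. The root state of $G$ depends only on $\mathbf y$ and $s=s_v(\mathbf x)$. Hence there is a linear functional $h^v_{s,\mathbf y}$ with

$$A_{j-1}(\mathbf x)=h^v_{s,\mathbf y}(u),\qquad A_j(\mathbf x)=h^v_{s,\mathbf y}(\rho(u)),\tag{1}$$

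where $u$ is the vector at $v$ before rounding. Both $s$ and $u$ depend only on the features below $v$. Contexts at the ancestors of $v$ are defined in the same way.

**Size of the numbers.** Each $\rho(u)$ combines at most $d$ members of $V$, with coefficients that are multiples of $1/K$ in $[-2,2]$. By induction, in every hybrid, the entries of a vector at a node whose subtree has $m$ nodes are multiples of $K^{-m}$, of magnitude at most $(2d^32^\beta)^m$. This gives the claim about bits. It also shows that all nonzero values of $|A_j|$ lie in $[2^{-\Lambda},2^\Lambda]$, for some $\Lambda=O(N(\beta+\log(dN)))$. By (1), Lemma 1 applies whenever $H$ consists of contexts $h^v_{s,\mathbf y}$.

**Approximating distributions.** A *test* is a set $\{u\in\mathbb R^d:|\alpha^\top u|>|\alpha'^\top u|\}$. Two distributions are *$\eta$-close* if their probabilities differ by at most $\eta$ on every test. We identify functionals with their coefficient vectors, and use three facts.

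1. Mixtures, with the same weights, of $\eta$-close distributions are $\eta$-close.
2. Let $\Psi$ be bilinear and let $u,u'$ be independent. Replacing their laws by $\eta$-close and $\eta'$-close laws gives an $(\eta+\eta')$-close law for $\Psi(u,u')$. Indeed, we can replace one at a time, and the preimage of a test under a linear map is a test.
3. An explicit distribution can be *sparsified* to a $\tau$-close one on $\mathrm{poly}(d/\tau)$ of its points, in deterministic time $(d/\tau)^{O(d)}$ times a polynomial in its length.

Fact 3 follows from a theorem of Chazelle and Matoušek [1996]. Suppose that the subsets which a family of ranges induces on any $m$ points can be listed in time $O(m)^{d'+1}$. Then, from any $M$ points, one can deterministically select $O(d'\tau^{-2}\log(d'/\tau))$ that preserve the frequency of every range up to $\tau$, in time $M(d'/\tau)^{O(d')}$. Our tests depend only on the signs of $(\alpha\pm\alpha')^\top u$, so enumerating the faces of a hyperplane arrangement gives $d'=O(d)$. For a distribution on $M$ points, first round the weights to multiples of $\tau/(2M)$ and repeat points accordingly. Then apply the theorem with $\tau/2$.

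**Computing $H$.** We work in hybrid $j-1$ and ignore conditions of probability zero. All mixture weights below are computed exactly, by dynamic programming over hidden values and guide states.

First consider the nodes $w$ whose subtrees are disjoint from that of $v$. From the bottom up, we approximate the law of the vector at $w$ given $Z_w$ and $s_w$. If $w$ is a leaf or is already rounded, dynamic programming gives this law exactly. Otherwise, condition also on the hidden values and guide states of its children. Their vectors become independent, so the law is a mixture of images of product laws under $\Phi_w$. Substitute the approximations for the children, and sparsify.

Next consider the nodes $w$ on the path from the root to $v$. From the top down, and for each guide state $s$ at $w$, we approximate the law of $h^w_{s,\cdot}$ given $Z_w$. At the root this context is $\ell_s$. If $w$ is, say, the left child of $p$ and has sibling $w'$, then

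$$h^w_{s,\cdot}(u)=h^p_{s',\cdot}\big(\Phi_p(u,u_{w'})\big),$$

where $u_{w'}$ is the vector of the hybrid at $w'$, and $s'$ is determined by $s$ and $s_{w'}$. This is bilinear in $h^p_{s',\cdot}$ and $u_{w'}$. After conditioning also on $Z_p$, $Z_{w'}$ and $s_{w'}$, these two are independent, and their laws have already been approximated. Again substitute, mix and sparsify.

By Facts 1 and 2, each node adds at most $\tau$ to the error. For each $s$ and each value $z$, we thus obtain a distribution that is $N\tau$-close to the law of $h^v_{s,\cdot}$ given $Z_v=z$. By induction, it is supported on actual contexts. For the state $s$, let $H$ be the union of these supports over $z$. Then $|H|\le k\cdot\mathrm{poly}(d/\tau)$. The width of the output is at most $W(75|H|\Lambda K)^d$, and the time bound follows.

**Part (a).** Condition on $Z_v=z$ and on the features below $v$. This fixes $s$ and $u$, while $\mathbf y$ has law $\Pr(\cdot\mid Z_v=z)$. The set

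$$\Big\{h:\ |h(\rho(u)-u)|>\tfrac1{10N}|h(u)|\Big\}$$

is a test, and by Lemma 1(a) it contains no member of $H$. So it contains $h^v_{s,\mathbf y}$ with probability at most $N\tau$. By (1) and a union bound, with probability at least $1-\varepsilon$ we have $|A_j-A_{j-1}|\le|A_{j-1}|/(10N)$ for all $j$. In that case $|\tilde A-A|\le(\exp(1/10)-1)|A|\le|A|/5$.

**Part (b).** We use induction on $v$. At an internal node,

$$\Phi_v(\tilde u_l,\tilde u_r)-\Phi_v(u_l,u_r)=\Phi_v(\tilde u_l-u_l,\tilde u_r)+\Phi_v(u_l,\tilde u_r-u_r)\succeq0 .$$

So at every node, the matrix before rounding dominates the PSD matrix $u_v$. In particular, all members of $V$ are PSD. By Lemma 1(b), rounding adds a PSD matrix. ∎

### Proof of Theorem 1

For Steps 1–3, multiply the leaf messages, the $B_v$ and $a$ by a common denominator of $O(L)$ bits. This scales $F$ by a positive constant.

**Step 1.** Apply Lemma 2 to the messages, with a guide of width one, the functional $a$, and error $\varepsilon/2$. We obtain a TDD $G$ of width $(L/\varepsilon)^{O(k)}$ whose root states $s$ carry estimates $\hat F_s$. With probability at least $1-\varepsilon/2$ we have $|\hat F-F|\le|F|/5$, and hence

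$$|F-\hat F|\le|\hat F|/4.\tag2$$

**Step 2.** Let $\mu_v=(\lambda_v,1)$. There are integer matrices $\bar B_v$ with $\mu_v=\bar B_v(\mu_l\otimes\mu_r)$. So the matrices $\mu_v\mu_v^\top$ form a system of dimension $(k+1)^2$, with

$$\Phi_v(P,Q)=\bar B_v(P\otimes Q)\bar B_v^\top .$$

These maps send pairs of PSD matrices to PSD matrices. Take $G$ as the guide, and let $\ell_s(Q)=a_s^\top Qa_s$, where $a_s=(a,-\hat F_s)$. The output of this system is exactly $(F-\hat F)^2$. After a common positive scaling, the $\ell_s$ have integer coefficients of $\mathrm{poly}(L)$ bits.

Apply Lemma 2 with error $\varepsilon/2$, and call the rounded output $\hat E$. This takes time $(L/\varepsilon)^{O(k^2)}$. By part (b), $\hat E\ge(F-\hat F)^2$ on every instance. By part (a), with probability at least $1-\varepsilon/2$,

$$\hat E\le\tfrac65(F-\hat F)^2.\tag3$$

**Step 3.** If $4\hat E\le\hat F^2$, then $|F-\hat F|\le|\hat F|/2$. So $F$ and $\hat F$ are both positive, both negative or both zero, and $D_1$ is sound. When (2) and (3) hold, $4\hat E\le\frac3{10}\hat F^2$. So $D_1$ abstains with probability at most $\varepsilon$.

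**Step 4.** Return to the unscaled messages, and let $\xi=\varepsilon/(4N)$. At each node, round every nonzero entry up to an integer power of $1+\xi$. Since the $B_v$ are nonnegative, each entry is overestimated by a factor of at most $(1+\xi)^N\le1+\varepsilon/2$. Nonzero entries lie in $[2^{-O(L)},2]$, so the rounded messages are the states of a TDD of width $(L/\varepsilon)^{O(k)}$.

Its root state gives estimates of $\Pr(c,\mathbf x)$ and $\Pr(\mathbf x)$. Their ratio $\pi(\mathbf x)$ satisfies

$$|\pi(\mathbf x)-\Pr(c\mid\mathbf x)|\le\varepsilon/2.\tag4$$

Label the state $1$ if $\pi\ge T+\varepsilon/2$, label it $0$ if $\pi<T-\varepsilon/2$, and label it $?$ otherwise. This diagram $D_2$ is sound and satisfies (c).

**Step 5.** The product has pairs of states as its states. Two sound diagrams never give conflicting answers, so the product satisfies (a), (b) and (c). ∎

### Proof of Theorem 2

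One bottom-up pass over a TDD finds the root states reached by the completions of a partial instance. The same pass can find, for each such state, a completion with the fewest features of a given value.

For part 1, start from $\mathbf x$ and drop features for as long as all completions keep the label $D(\mathbf x)$. The result is sufficient by soundness. Each proper subset has a completion with a different label. By Theorem 1(a) and (c), this completion has the opposite decision or is borderline.

For part 2, minimize the number of features of value $i$ over the instances $\mathbf x^\star\subseteq^i\mathbf x$ labeled $i$. An instance with decision $i$ that does better is labeled $?$, so it is borderline.

For part 3, we use the estimate $\pi$ of (4), which does not depend on $T$. Let $m(\mathbf z)$ be the minimum of $\pi$ over the completions of $\mathbf z$. Put $\mathbf z_n=\mathbf x$, and obtain $\mathbf z_{j-1}$ from $\mathbf z_j$ by dropping the feature that leaves $m$ largest. Let $M_j$ be the maximum of $\pi$ over the instances $\mathbf x'\subseteq^1\mathbf x$ with at most $j$ ones, for $0\le j\le n$. Define two more lists symmetrically, exchanging minima with maxima and ones with zeros. All these numbers can be computed by the passes above. Exclude the thresholds within $\varepsilon/2$ of any of these $4(n+1)$ numbers.

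Suppose that $T$ is not excluded and $f(\mathbf x)=1$; the other case is symmetric. By (4), $m(\mathbf z_n)\ge T-\varepsilon/2$, and hence $m(\mathbf z_n)>T$. Take the least $j$ with $m(\mathbf z_j)>T$. Then $m(\mathbf z_j)>T+\varepsilon/2$, so $\mathbf z_j$ is sufficient. If $j>0$, dropping any feature gives a value of at most $m(\mathbf z_{j-1})<T-\varepsilon/2$, and so admits a negative completion. Hence $\mathbf z_j$ is a PI-explanation.

Likewise, take the least $j$ with $M_j>T$. An instance attaining $M_j$ is positive, and every $\mathbf x'\subseteq^1\mathbf x$ with fewer than $j$ ones is negative. So that instance is an MC-explanation. ∎

### Proof of Theorem 3

Subset Product asks whether some subset of given positive integers $a_1,\ldots,a_n$ has a given product $t\ge2$. It is NP-complete [Garey and Johnson, 1979]. Let the hidden variable take values $z\in\{0,1,2\}$, with

$$\Pr(X_i=1\mid z)=\frac{a_i^z}{1+a_i^z},\qquad\Pr(z)\propto w_z\prod_i(1+a_i^z),\qquad(w_0,w_1,w_2)=\big(t^2-\tfrac14,\ 2t,\ 1\big).$$

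Let the class be positive iff $z\ne1$, and let $T=1/2$. With $P=\prod_ia_i^{x_i}$, the probability $\Pr(z,\mathbf x)$ is proportional to $w_zP^z$. So the score is a positive multiple of $(P-t)^2-\frac14$, and the negative instances are exactly the solutions. The all-zero instance is positive. Its only PI-explanation is empty if there is no solution, and all its PI-explanations are nonempty otherwise. ∎

### Proof of Theorem 4

**The classifier.** Fix a rational $\theta_0\in(0,\delta/6]$, and let $t=\lceil2\theta_0^{-2}\ln(1/\delta)\rceil$. Fix integers $r$ and $\Delta$ with

$$2/r+3/\sqrt\Delta\le1/(4t).$$

For all large even $b$, there is a simple $\Delta$-regular graph $\Gamma$ on $b$ vertices whose second largest eigenvalue is at most $3\sqrt\Delta$ [Friedman, 2008]. It has $e=b\Delta/2$ edges. Take the largest even $b$ with $4e+1\le k$.

The class is uniform on $\{\pm1\}$ and has $m=te$ hidden children. Each of these has its own *block* of $b$ features, indexed by the vertices of $\Gamma$ and valued in $\{\pm1\}$. A hidden variable is idle with probability $1-\theta_0$. Otherwise it names a uniformly random edge, together with a uniformly random pair of signs whose product is $C$. The two named features take these signs. All other features are independent and uniform.

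For block $j$, let $q_j=\frac1e\sum_{uv\in\Gamma}x_{j,u}x_{j,v}$. Write $\mathbb E$ for expectation under the uniform distribution, so that $\mathbb Eq_j=0$ and $\mathbb Eq_j^2=1/e$. Given $C$, the features have density $\prod_j(1+C\theta_0q_j)$. With $T=1/2$, the error of the classifier is half the expected minimum of the two densities. This is at most

$$\Big(\mathbb E\sqrt{1-\theta_0^2q_1^2}\Big)^m\le\exp(-\theta_0^2t/2)\le\delta .$$

**Claim.** *There is $c>0$, depending only on $\delta$, such that the following holds for large $b$. If $g$ is a $0/1$ function of $J\le m$ blocks with a d-DNNF of size at most $2^{cb}$, then*

$$\mathbb E\Big[g\sum_{i\ne j}q_iq_j\Big]\ge-2 .$$

**The claim implies the theorem.** Let $g$ be a function of all the blocks with a d-DNNF of size at most $2^{cb}$. For $|\theta|\le1/2$, let

$$\varphi(\theta)=\mathbb E\Big[g\prod_j(1+\theta q_j)\Big]\in[0,1].$$

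Write $1+\theta q_j=(1-|\theta|)+|\theta|(1\pm q_j)$, using the sign of $\theta$. If $S$ contains each block independently with probability $|\theta|$, then

$$\varphi''(\theta)=(1-|\theta|)^{-2}\ \mathbb E_S\,\mathbb E\Big[g\prod_{l\in S}(1\pm q_l)\sum_{i\ne j;\ i,j\notin S}q_iq_j\Big].$$

Each $1\pm q_l$ is a probability density, and fixing the blocks in $S$ does not enlarge a d-DNNF. So the claim gives $\varphi''\ge-8$.

For $|\theta|\le1/4$, move by $1/4$ in the direction of $\varphi'(\theta)$. Taylor's theorem gives $1\ge|\varphi'(\theta)|/4-1/4$, so $|\varphi'(\theta)|\le5$. The accuracy of $g$ is therefore

$$\tfrac12+\tfrac12\big(\varphi(\theta_0)-\varphi(-\theta_0)\big)\le\tfrac12+5\theta_0<\tfrac12+\delta .$$

Since $b=\Theta_\delta(k)$, the theorem follows. We now prove the claim, assuming as we may that $J\ge1$ and $g\not\equiv0$.

**Splitting the models into product sets.** Put the d-DNNF in the standard form in which it has fan-in two and no constants, the inputs of each disjunction mention the same variables, and the output mentions all variables. Its size $s$ is then polynomial in the original size and $b$. Each model has a unique *proof tree*, which follows both inputs of a conjunction and the true input of a disjunction. This tree has one leaf per variable.

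Mark nodes of the proof tree from the bottom up. The *residue* of a node is the set of variables below it that are not below a marked proper descendant. Mark the node if its residue has at least $b/r$ variables of some block. The residues of marked nodes are disjoint, so at most $rJ$ nodes are marked. These residues, together with the set of remaining variables, partition the variables into *parts*. The residue of an internal node is the union of the residues of at most two unmarked children. So each part has at most $2b/r$ variables of each block.

Group the models by their set of marked gates. This gives at most $(s+1)^{rJ}$ disjoint *cells*. Within a cell, the variable sets of the marked gates determine how these gates are nested, and hence determine the parts.

Cutting a proof tree at its marked nodes leaves one fragment per part. If we take each fragment from any member of the cell, we again get a proof tree. It has the same marked gates, because the marking within a fragment depends only on that fragment. So each cell is a product of sets of assignments to its parts.

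**Passing to Gaussians.** Write $\mathbf x=\mathrm{sign}(\zeta)$ for a standard Gaussian vector $\zeta\in\mathbb R^{Jb}$. Let $Q_j=\sum_{uv\in\Gamma}\zeta_{j,u}\zeta_{j,v}$ and $Q=\sum_jQ_j$. For $i\ne j$,

$$\mathbb E[Q_iQ_j\mid\mathbf x]=(2e/\pi)^2q_iq_j.\tag5$$

Fix a cell $R$ of probability $p_R$. Given $R$, the restrictions of $\zeta$ to different parts are independent. Let $\Sigma$ be the conditional covariance of $\zeta$, with eigenvalues $\sigma_i$. Let $Y_R$ be the positive part of the symmetric matrix $I-\Sigma$, so that $\Sigma\succeq I-Y_R\succeq0$.

The conditional law has relative entropy $\ln(1/p_R)$ with respect to the standard Gaussian. Since Gaussians maximize entropy for a given covariance,

$$\ln\frac1{p_R}\ge\frac12\sum_i(\sigma_i-1-\ln\sigma_i)\ge\frac14\sum_{\sigma_i<1}(1-\sigma_i)^2\ge\frac{(\operatorname{tr}Y_R)^2}{4Jb}.$$

The cells and the set $\{g=0\}$ form a partition with entropy at most $rJ\ln(s+2)$. By Cauchy–Schwarz,

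$$\sum_Rp_R\operatorname{tr}Y_R\le2J\sqrt{br\ln(s+2)}.\tag6$$

**The variance within a cell.** Among the $Je$ edges of the $J$ copies of $\Gamma$, let $A$ be the adjacency matrix of those joining different parts. A set $U$ of vertices of $\Gamma$ spans at most $\frac12(\Delta|U|^2/b+3\sqrt\Delta|U|)$ edges. So at most a fraction $2/r+3/\sqrt\Delta$ of the edges lie within parts, and

$$\tfrac12\operatorname{tr}A^2\ge\big(1-\tfrac1{4t}\big)Je .$$

Center $\zeta$ at its conditional mean. Then $Q$ is a sum of bilinear terms, one for each pair of distinct parts, plus functions of single parts. By independence, each bilinear term is uncorrelated with all the other terms. Summing the variances of the bilinear terms gives

$$\begin{aligned}\operatorname{Var}(Q\mid R)&\ge\tfrac12\operatorname{tr}(A\Sigma A\Sigma)\\&\ge\tfrac12\operatorname{tr}\big(A(I-Y_R)A(I-Y_R)\big)\\&\ge\tfrac12\operatorname{tr}A^2-\Delta^2\operatorname{tr}Y_R .\end{aligned}$$

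The last step uses $\|A\|\le\Delta$ and $\operatorname{tr}(AY_RAY_R)\ge0$. Summing over the cells and using (6),

$$\mathbb E[gQ^2]\ge Je\Big(\mathbb Eg-\frac1{4t}-4\Delta\sqrt{r\ln(s+2)/b}\Big)\ge Je\Big(\mathbb Eg-\frac1{2t}\Big),$$

provided that $c$ is small enough and $b$ is large.

**Removing the diagonal.** We have $\mathbb EQ_j^2=e$, and hypercontractivity for Gaussian polynomials of degree two gives $\mathbb EQ_j^4\le81e^2$. The $Q_j$ are independent, so Cauchy–Schwarz gives

$$\mathbb E\Big[g\sum_jQ_j^2\Big]\le Je\,\mathbb Eg+9e\sqrt J.$$

Subtracting, and using (5) and $J\le te$,

$$\mathbb E\Big[g\sum_{i\ne j}q_iq_j\Big]\ge-\frac{\pi^2}4\Big(\frac12+9\sqrt{t/e}\Big).$$

For large $b$ this is at least $-2$. ∎

### Proof of Theorem 5

Take a complete binary tree with $n$ vertices. Each vertex $u$ has an independent feature $X_u$. It is uniform on the even numbers in $\{1,\ldots,2n\}$ if $u$ has even depth, and on the odd numbers otherwise.

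Each edge independently picks one of its endpoints $u$, uniformly at random. It gives $u$ the factor $X_u/(2n)$ if $u$ is the parent, and the factor $-X_u/(2n)$ if $u$ is the child. Each vertex then draws an independent sign whose mean is the product of its factors. The class is the product of all the signs. Therefore

$$\mathbb E[C\mid\mathbf x]=\prod_{u\to v}\frac{x_u-x_v}{4n}.$$

With $T=1/2$, the decision is the sign of this product, and every posterior is within $2^{-n}$ of $T$.

Give each vertex a hidden variable recording the choices of its incident edges, its own sign, and the product of the signs in each child's subtree. This takes at most six bits. The joint distribution factorizes over the tree, with each feature attached to its vertex and $C$ attached to the root. Directing the tree away from $C$ gives a latent-tree classifier of polynomial length.

Now fix a variable order. The complete binary tree has cutwidth $\Omega(\log n)$ [Lengauer, 1982], which means that some prefix of the order has $\Omega(\log n)$ edges to the remaining vertices. As the degrees are at most three, these edges contain an induced matching of size $p=\Omega(\log n)$. Let $y_1,\ldots,y_p$ be its features in the prefix, and $z_1,\ldots,z_p$ their partners. By averaging, we can fix all other features so that the ODD still errs or abstains with probability at most $1/(6n)$. The decision becomes

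$$\chi(\mathbf y)\,\psi(\mathbf z)\prod_i\mathrm{sign}(y_i-z_i)$$

for some functions $\chi,\psi$ with values $\pm1$.

Let $\mathbf y\ne\mathbf y'$. Up to a fixed sign, the product of their decisions on a random $\mathbf z$ is a product of the independent signs $\mathrm{sign}((y_i-z_i)(y'_i-z_i))$. If $y_i\ne y_i'$, then between $1$ and $n-1$ values of $z_i$ separate them, so this sign has mean at most $1-2/n$ in absolute value. Hence the decisions for $\mathbf y$ and $\mathbf y'$ differ with probability at least $1/n$.

By Markov's inequality, for at least half of the $n^p$ choices of $\mathbf y$, the ODD errs or abstains with probability at most $1/(3n)$ over $\mathbf z$. No two of these choices can reach the same node after the prefix. So the ODD has at least $n^p/2=n^{\Omega(\log n)}$ nodes. ∎
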